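# Statistical Component Separation for Deep Representations: One Logarithm per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical component separation rests on the premise that the descriptors of a signal can be extracted from a noisy mixture even when the signal cannot. We determine how far this premise holds for descriptors computed by multilayer networks, such as scattering coefficients, wavelet phase harmonics and ConvNet statistics. The signal is an arbitrary vector of $M$ entries with bounded mean square, observed once. The network has $m$ layers of width $O(M)$ and operator norm at most one. No sparsity, stationarity or locality is assumed. For Gaussian noise of level $\sigma$, we prove that the minimax error is of order $\sigma/\sqrt{\log^{(m)}M}$, where $\log^{(m)}$ is the logarithm iterated $m$ times. We first show that a Lipschitz nonlinearity can be applied to a signal hidden in Gaussian noise in a way that keeps the noise exactly Gaussian. This yields a corrected representation for which the global minimizers of the usual separation loss attain the rate, and which extends to linear non-Gaussian noises. We then construct scattering coefficients for which no estimator does better. Finally, we deduce sharp thresholds on the noise level, the number of descriptors and the depth.

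## 1 Introduction

We study what statistical component separation can achieve when the statistics of interest are computed by a multilayer network. These methods look for a signal that, once corrupted by simulated noise, has the same statistics as the observation. They have been applied to Galactic dust maps (Régaldo-Saint Blancard et al., 2021; Delouis et al., 2022; Tsouros et al., 2026) and to Martian seismograms (Siahkoohi et al., 2023). Régaldo-Saint Blancard & Eickenberg (2024) began their mathematical analysis. They solved the optimization problem for linear and quadratic representations, and examined wavelet and ConvNet representations numerically. Their work leaves open whether the descriptors of a deep network can be recovered at all, and how accurately.

**Problem.** The data is one vector $y=x_0+\epsilon_0\in\mathbb R^M$. The law of the noise $\epsilon_0$ is known, and $x_0$ is an arbitrary element of $\mathcal B=\{x:\|x\|^2\le M\}$. Given a representation $\phi$, the method estimates $\phi(x_0)$ by $\phi(\hat x_0)$, where $\hat x_0$ minimizes

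$$\mathcal L(x)=\mathbb E_{\epsilon\sim p(\epsilon_0)}\big[\|\phi(x+\epsilon)-\phi(y)\|^2\big].\tag{1}$$

In Gaussian white noise of fixed variance $\sigma^2$, no method recovers $x_0$ with a vanishing error per entry. The question is whether $\phi(x_0)$ can nevertheless be recovered as $M$ grows. For the class $\mathcal D_m$ of descriptors of depth $m$ defined in Sect. 2.1, we set

$$\mathcal R_m=\sup_{\phi\in\mathcal D_m}\ \inf_{\hat\phi}\ \sup_{x_0\in\mathcal B}\ \mathbb E\,|\hat\phi(y)-\phi(x_0)|,\qquad r_m=\frac{\sigma}{\sqrt{\log^{(m)}M}},$$

where the infimum runs over all estimators, possibly randomized. Our main result, Theorem 4.2, states that

$$c^m\min(1,r_m)\ \le\ \mathcal R_m\ \le\ C\min(1,r_m)\tag{2}$$

once $\log^{(m)}M$ exceeds a constant. Thus every descriptor of bounded depth is recoverable at any fixed noise level, and each layer costs exactly one logarithm. The rate is attained by the loss (1), after a correction of the activation functions.

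**Related work.** For $\frac1M\sum_i|x_i|$, which has depth one, the rate $1/\sqrt{\log M}$ is due to Cai & Low (2011), following Lepski et al. (1999). This theory extends to other sums of functions of single entries (Collier & Comminges, 2019). Regularity alone does not suffice: at a fixed noise level, some functions of $x/\sqrt M$ with any prescribed Hölder smoothness admit no consistent estimator (Koltchinskii & Zhilova, 2021, Theorem 2.2). For networks with general weights and $m\ge2$, we know of no earlier consistent estimator, nor of a lower bound that worsens with depth.

The work closest to our upper bound is that of Lou et al. (2025). They turn a sample of $\mathcal N(t,1)$ into an approximate sample of $\mathcal N(f(t),S^2)$, for smooth $f$ and large $S$, with an error in total variation. We follow the same principle of deconvolving toward a noisier target, using the kernels of Stefanski & Carroll (1990). The difference is that we put the whole error into a small random perturbation of the mean. The transformation then becomes exact, covers all Lipschitz functions, and can be composed across layers.

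Our lower bound starts from moment-matching priors, as in Lepski et al. (1999), and ends with the method of two fuzzy hypotheses (Tsybakov, 2009). The amplification step in between is new. One of its ingredients, rounding a rotated vector to random signs, also appears in Raz & Tal (2019).

**Outline.** Sect. 2 defines deep descriptors and treats a single layer. Sect. 3 builds the estimator and the corrected representation. Sect. 4 gives the lower bound and the thresholds, and Sect. 5 concludes. All proofs are in App. A.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The average of the entries of $x$ is $\langle x\rangle$, convolution is $\star$, and equality in law is $\sim$. The letter $Z$, with or without indices, denotes a standard Gaussian vector, and $\xi$ a uniform variable on $(0,1)$. Each is independent of the other variables in the same expression. The density of $sZ$ is $\gamma_s$. We abbreviate $L_m=\log^{(m)}M$, and $\log^*M$ is the least $m$ with $L_m\le1$. The constants $C$ and $L_*$ depend only on the parameters $b$ and $\kappa$ introduced below, and $C$ may change from line to line.

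## 2 A Single Layer Under Noise

Our aim is to pass from a noisy version of the input of a layer to a noisy version of its output, without denoising it. We first specify the layers.

### 2.1 Deep Descriptors

**Definition.** Fix an integer $b\ge1$ and a number $\kappa\ge1$. A network of depth $m$ is given by

$$F_0(x)=x,\qquad F_l(x)=\rho_l\big(W_lF_{l-1}(x)\big)\in\mathbb R^{N_l},\qquad 1\le l\le m.$$

Here $N_l\le\kappa M$, and $W_l$ is any matrix with $bN_l$ rows and $\|W_l\|\le1$. The map $\rho_l$ splits its argument into $N_l$ groups of $b$ entries and applies a 1-Lipschitz function $\rho_{l,i}:\mathbb R^b\to\mathbb R$ to the $i$-th group. The class $\mathcal D_m$ consists of the functions

$$\phi(x)=\Phi(F_m(x)),\qquad \Phi(v)=\frac{a\cdot v}{\sqrt M}+\frac{v\cdot Av}{M},$$

where $\|a\|\le1$, $A$ is symmetric with $\|A\|\le1$, and $\|F_m(0)\|\le\sqrt M$.

**Examples.** With $b=2$, the class contains the scattering coefficients (Mallat, 2012)

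$$\big\langle\,|\cdots||x\star\psi_1|\star\psi_2|\cdots\star\psi_m|\,\big\rangle\tag{3}$$

for all complex filters with $\|\hat\psi_l\|_\infty\le1$. Up to constant factors, the real and imaginary parts of wavelet phase harmonic covariances (Mallat et al., 2020) belong to $\mathcal D_1$. After normalization of the layers, the definition also covers the means and Gram matrices of ConvNet feature maps, with biases and max pooling. Fully connected networks and networks on spheres or graphs are included as well.

### 2.2 Linear Maps lead to white noise of the same level

Suppose that $Y\sim X+\sigma Z$ and $\|W\|\le1$. Adding the missing covariance gives

$$WY+\sigma(I-WW^T)^{1/2}Z'\ \sim\ WX+\sigma Z''.\tag{4}$$

The linear part of a layer therefore has no cost.

### 2.3 Nonlinear Units lead to white noise of an exponentially larger level

Applying $\rho$ directly to $t+\sigma Z$ creates a bias that can be of order $\sigma$, and a noise whose law depends on the unknown $t$. Randomizing the activation reduces the first defect and removes the second.

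Fix an even probability density $w$ on $\mathbb R^b$ that belongs to the Schwartz class and whose Fourier transform is supported in the unit ball. One can take the normalized square of a real even Schwartz function with Fourier support in the ball of radius $1/2$. Let $U$ have density $w$, and let $V$ be independent with density $h(v)=\frac{8}{3\pi}(1+v^2)^{-3}$. Both have finite fourth moments.

**Proposition 2.1.** *There is a constant $C_0=C_0(b)$ with the following property. Let $\rho:\mathbb R^b\to\mathbb R$ be 1-Lipschitz, and let $\delta>0$, $s\ge1$ and $S\ge C_0e^{2s^2}$. There is a continuous function $R:\mathbb R^b\times(0,1)\to\mathbb R$, $S$-Lipschitz in its first argument, such that for every $t\in\mathbb R^b$,*

$$R(t+\delta sZ,\ \xi)\ \sim\ \rho(t+\delta U)+\delta V+\delta SZ'.\tag{5}$$

App. A.1 contains the proof and an explicit formula for $R$.

The right-hand side of (5) is a new signal, within $O(\delta)$ of $\rho(t)$, plus independent Gaussian noise. Lowering the perturbation $\delta$ by a factor $s$ below the input noise level raises the output noise level by a factor $e^{O(s^2)}$. It is essential that (5) is exact. The next layer treats the perturbation as part of its input signal, so the perturbation is propagated by the nonexpansive network and is never amplified by a later deconvolution.

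## 3 Statistical Component Separation with Deep Representations

In Sects. 3.1 and 3.2, the noise is $\epsilon_0\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\sigma^2$. It may be colored and non-stationary.

### 3.1 A "Noisy Forward Pass" Algorithm

The diffusive algorithm of Régaldo-Saint Blancard & Eickenberg (2024) aims to keep its iterates in the form "signal plus noise" while the noise decreases. Algorithm 1 preserves this form along the layers of the network, and lets the noise increase.

---

**Algorithm 1** Noisy Forward Pass

**Inputs:** $y$, $\Sigma$, $\sigma$, a descriptor $\phi\in\mathcal D_m$, a parameter $s_1$

**Initialize:** $Y_0=y+(\sigma^2I-\Sigma)^{1/2}Z_0$, $\ \sigma_0=\sigma$, $\ \delta_1=\sigma/s_1$

**for** $l=1,\dots,m$ **do**

1. Set $s_{l+1}=e^{3s_l^2}$, $\ \delta_{l+1}=\delta_l/2$ and $\sigma_l=\delta_{l+1}s_{l+1}$.
2. Set $Y_l'=W_lY_{l-1}+\sigma_{l-1}(I-W_lW_l^T)^{1/2}Z_l$.
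3. For each $i$, take $R_{l,i}$ from Prop. 2.1 with $(\rho,\delta,s,S)=(\rho_{l,i},\delta_l,s_l,s_{l+1}/2)$.
4. For each $i$, set $Y_l[i]=R_{l,i}(i\text{-th group of }Y'_l,\ \xi_{l,i})$.

**return** $\hat\phi=\Phi(Y_m)-\sigma_m^2\operatorname{Tr}(A)/M$

---

**Proposition 3.1.** *Assume $L_m\ge\max(L_*,\sigma^2)$. For every $\phi\in\mathcal D_m$, Algorithm 1 with $s_1^2=L_m/70$ satisfies*

$$\sup_{x_0\in\mathcal B}\mathbb E\big(\hat\phi-\phi(x_0)\big)^2\le Cr_m^2.$$

The proof is in App. A.2.2. It shows that $Y_m$ is distributed as the clean feature map, perturbed by $O(r_m)$ per entry, plus white noise. The level of this noise is a tower of $m$ exponentials in $s_1^2$. The final pooling divides its effect by $\sqrt M$, and $s_1$ is chosen to keep the tower below a small power of $M$.

### 3.2 Corrected Representation

Algorithm 1 returns a number, whereas component separation returns one signal that carries many descriptors at once. For $\phi=(\phi_1,\dots,\phi_K)$ with each $\phi_j\in\mathcal D_m$, we define the *corrected representation* by averaging over the internal randomness of the algorithm:

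$$\tilde\phi_j(y)=\mathbb E[\hat\phi_j\mid y].$$

It has the same weights and the same number of coefficients as $\phi$. Given a norm $\|\cdot\|_*$ on $\mathbb R^K$, we use it in the loss (1):

$$\tilde{\mathcal L}(x)=\mathbb E_{\epsilon\sim p(\epsilon_0)}\big[\|\tilde\phi(x+\epsilon)-\tilde\phi(y)\|_*^2\big].$$

**Proposition 3.2.** *Under the assumptions of Prop. 3.1, let $x_0\in\mathcal B$. Let $\hat x_0$ be any measurable choice of a global minimizer of $\tilde{\mathcal L}$ over $\mathcal B$, or more generally of a point of $\mathcal B$ with $\tilde{\mathcal L}(\hat x_0)\le\tilde{\mathcal L}(x_0)$.*

1. *For the Euclidean norm and any $K$, we have $\frac1K\,\mathbb E\|\phi(\hat x_0)-\phi(x_0)\|^2\le Cr_m^2$.*
2. *For the maximum norm and $K\le e^{\sqrt M}$, we have $\mathbb E\max_j|\phi_j(\hat x_0)-\phi_j(x_0)|^2\le Cr_m^2$.*

This is proved in App. A.2.3. The errors are measured in the original representation $\phi$. Matching the corrected descriptors of the noisy signals thus forces the desired descriptors of the clean signals to agree.

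### 3.3 Non-Gaussian Noises

We now take $\epsilon_0=B\zeta$, where $B$ has $M$ rows and $\|B\|\le\sigma$. The entries of $\zeta$ are independent, have known laws, and satisfy, for some $\beta\ge1$,

$$\mathbb E|\zeta_j|^9\le\beta,\qquad |\mathbb Ee^{i\omega\zeta_j}|\ge\beta^{-1}e^{-\beta\omega^2}\quad\text{for all }\omega\in\mathbb R.\tag{6}$$

This includes filtered Laplace noise and Poisson superpositions of a fixed pattern, such as a small cross. It also includes the sum of such a contaminant and an independent Gaussian noise.

**Proposition 3.3.** *Assume (6) and $L_{m+1}\ge\max(L_*,\sigma^2)$, where the constants may now depend on $\beta$. If a suitable independent noise is added to the input of Algorithm 1, then Prop. 3.1 and part 1 of Prop. 3.2 hold with $r_{m+1}$ in place of $r_m$.*

The proof is in App. A.2.4. The added noise turns $\epsilon_0$ into a Gaussian noise plus a small perturbation, at the cost of one layer.

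## 4 Limits of Statistical Component Separation

We return to Gaussian white noise of variance $\sigma^2$ and show that the tower of exponentials cannot be avoided.

### 4.1 Each Layer Costs a Logarithm

**Proposition 4.1.** *There is an absolute constant $c\in(0,1)$ such that the following holds whenever $L_m\ge\max(L_*,\sigma^2)$. There are an integer $M'\in[M/2,M]$ and real filters $\psi_1,\dots,\psi_m$ on $\mathbb Z/M'\mathbb Z$, with $\|\hat\psi_l\|_\infty\le1$, for which*

$$\inf_{\hat\phi}\ \sup_{x_0\in\mathcal B}\ \mathbb E\,|\hat\phi(y)-\phi(x_0)|\ \ge\ c^m r_m .$$

*Here $\phi\in\mathcal D_m$ is one half of the scattering coefficient (3) of the first $M'$ entries of the signal.*

The proof, in App. A.3, hides one bit in the signal. The network reads the bit from the clean signal, while the two possible laws of the noisy signal are at total variation distance $\eta$. With one layer and an output gap $\delta$, one can achieve $\eta=e^{-\Omega(\sigma^2/\delta^2)}$.

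We then use many hidden bits to store a rotated copy of a random vector. The law of its entries encodes a new bit, and is chosen so that about $\eta^{-1/4}$ moments do not depend on that bit. One more layer undoes the rotation and reads the new bit. The gap shrinks by a constant factor, while $\eta$ drops to $\exp(-\Omega(\eta^{-1/4}))$.

Together with Prop. 3.1, this gives the main result.

**Theorem 4.2.** *For all $m\ge1$, $\sigma>0$ and $M$ such that $L_m\ge L_*$,*

$$c^m\min\left(1,\frac{\sigma}{\sqrt{\log^{(m)}M}}\right)\le\mathcal R_m\le C\min\left(1,\frac{\sigma}{\sqrt{\log^{(m)}M}}\right).$$

The supports of the hard filters grow with $M$, and this is necessary. A ConvNet with a fixed receptive field and a fixed number of channels is, after rescaling, a network of depth one with a larger $b$. Its descriptors are therefore recoverable at the rate $r_1$, with a constant that depends on the receptive field.

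### 4.2 Thresholds for Recovery

**Proposition 4.3.** *As $M\to\infty$, the following statements hold.*

1. *(Noise.) For fixed $m$, we have $\mathcal R_m\to0$ if and only if $\sigma^2=o(\log^{(m)}M)$.*
2. *(Number of descriptors.) Fix $m$ and $\sigma$. Every family of $K$ descriptors in $\mathcal D_m$ admits an estimator $\hat x_0$ with $\sup_{x_0\in\mathcal B}\mathbb E\max_j|\phi_j(\hat x_0)-\phi_j(x_0)|\to0$ if and only if $\log K=o(M)$.*
3. *(Depth.) Fix $\sigma$, $\varepsilon>0$ and $\Gamma\ge1/c$. Consider the descriptors with $A=0$ whose layers satisfy $\|W_l\|\le\Gamma$. Their worst-case minimax error tends to zero if $m\le(1-\varepsilon)\log^*M$. It stays bounded away from zero if $m\ge\log^*M$.*

The proof is in App. A.3.4. Part 2 locates the boundary between component separation and denoising. Any subexponential family of deep descriptors can be recovered, while an exponential family can already determine a constant fraction of the signal.

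## 5 Conclusion

We have determined the minimax rate of statistical component separation for networks of any fixed depth in Gaussian noise. Sect. 2 showed that a layer can be evaluated on a noisy input while the noise remains exactly Gaussian. Sect. 3 turned this into a corrected representation for which the separation loss is rate-optimal, and Sect. 4 showed that no method avoids the loss of one logarithm per layer.

These are worst-case results, and the sizes at which they give a small error are astronomical for $m\ge2$. Faster guarantees must use the structure of the signals or of the filters, and our hard filters are not wavelets. Prop. 3.2 concerns points of small corrected loss, and does not address the convergence of a particular optimizer. The optimal rate under (6), widths much larger than $M$, and noises known only through samples remain open.

## References

- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39(2):1012–1041, 2011.
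- O. Collier and L. Comminges. Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070, 2019.
- J.-M. Delouis, E. Allys, E. Gauvrit, and F. Boulanger. Non-Gaussian modelling and statistical denoising of Planck dust polarisation full-sky maps using scattering transforms. *Astron. Astrophys.*, 668:A122, 2022.
- V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 57(1), 2021. arXiv:1810.02767.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.
- M. Lou, G. Bresler, and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.
- S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.*, 65(10):1331–1398, 2012.
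- S. Mallat, S. Zhang, and G. Rochette. Phase harmonic correlations and convolutional neural networks. *Inf. Inference*, 9(3):721–747, 2020.
- R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.*, 12:311–320, 1933.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.
- R. Raz and A. Tal. Oracle separation of BQP and PH. In *STOC*, 2019.
- B. Régaldo-Saint Blancard, E. Allys, F. Boulanger, F. Levrier, and N. Jeffrey. A new approach for the statistical denoising of Planck interstellar dust polarization data. *Astron. Astrophys.*, 649:L18, 2021.
- B. Régaldo-Saint Blancard and M. Eickenberg. Statistical component separation for targeted signal recovery in noisy mixtures. *Trans. Mach. Learn. Res.*, 2024. arXiv:2306.15012.
- A. Siahkoohi, R. Morel, M. V. de Hoop, E. Allys, G. Sainton, and T. Kawamura. Unearthing InSights into Mars: unsupervised source separation with limited data. In *ICML*, 2023.
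- L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21(2):169–184, 1990.
- A. Tsouros, E. Russier, E. Allys, C. Auclair, F. Boulanger, and J. Delabrouille. Separation of polarized dust emission in Planck observations with scattering transforms. arXiv:2602.04528, 2026.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs

### A.1 Proofs of Sect. 2

We invert the Gaussian convolution on $w$, which produces a signed kernel. We then show that convolving with $g=h\star\gamma_S$ makes this kernel positive. The polynomial tails of $h$ are what ensures positivity far from the origin.

**Lemma A.1.** *There is an absolute constant $C_1\ge1$ such that, for $S\ge2$ and all $u,v\in\mathbb R$,*

$$g(v+u)\le(1+|u|)^6g(v),\qquad |g(v+u)-g(v)|\le C_1S^{-1/2}(1+|u|)^7g(v).$$

*Proof.* The function $\sqrt{1+v^2}$ is 1-Lipschitz and at least one, so

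$$(1+|u|)^{-6}\le h(v+u)/h(v)\le(1+|u|)^6.\tag{7}$$

Convolution preserves these bounds, which proves the first claim.

For fixed $v$, let $\nu$ be the probability density $\nu(z)=\gamma_1(z)h(v-Sz)/g(v)$. Differentiating the Gaussian factor of $g$ gives

$$(\log g)'(v)=-S^{-1}\int z\,\nu(z)\,dz.$$

By (7), we have $g(v)\ge(1+S)^{-6}h(v)\,\mathbb P(|Z|\le1)$ and $h(v-Sz)\le S^6(1+|z|)^6h(v)$. Hence $\int e^{z^2/4}\nu(z)\,dz\le CS^{12}$. Jensen's inequality now yields

$$|(\log g)'|\le C\sqrt{\log S}/S\le\lambda,\qquad\lambda=C'S^{-1/2},$$

with absolute constants. If $\lambda|u|\le1$, then $|g(v+u)/g(v)-1|\le2\lambda|u|$. Otherwise, the first claim bounds this quantity by $(1+|u|)^6\le\lambda(1+|u|)^7$. ∎

**Lemma A.2.** *Let $\tilde w:\mathbb R^b\to\mathbb R$ satisfy $\int\tilde w=1$ and $\int|\tilde w(u)|(1+\|u\|)^7du\le D$. Let $\rho$ be 1-Lipschitz and $S\ge(2C_1D)^2$. Then, for each $t$,*

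$$\pi_t(v)=\int\tilde w(u)\,g\big(v-\rho(t+u)\big)\,du$$

*is a probability density, and $\pi_t(v)\ge\frac12g(v-\rho(t))$.*

*Proof.* Its integral is one by Fubini's theorem. Since $|\rho(t+u)-\rho(t)|\le\|u\|$, Lemma A.1 gives

$$|\pi_t(v)-g(v-\rho(t))|\le C_1DS^{-1/2}g(v-\rho(t))\le\tfrac12g(v-\rho(t)).\qquad∎$$

*Proof of Prop. 2.1.* Replacing $\rho$ by $\rho(\delta\,\cdot)/\delta$ and rescaling $R$ in the same way, we may assume $\delta=1$.

Let $\tilde w$ have Fourier transform $e^{s^2\|\omega\|^2/2}\hat w(\omega)$. It is a real Schwartz function with $\int\tilde w=1$ and $\tilde w\star\gamma_s=w$. Its Fourier transform is supported in the unit ball, and its derivatives of order at most $b+8$ are bounded by $Cs^{2(b+8)}e^{s^2/2}\le Ce^{s^2}$. Integration by parts gives

$$|\tilde w(u)|+\|\nabla\tilde w(u)\|\le Ce^{s^2}(1+\|u\|)^{-b-8}.$$

Consequently,

$$D:=\int\big(|\tilde w(u)|+\|\nabla\tilde w(u)\|\big)(1+\|u\|)^7du\le Ce^{s^2}.$$

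For $C_0$ large enough, Lemma A.2 applies. Let $\Pi_t$ be the distribution function of $\pi_t$, and define

$$R(t,\xi)=\Pi_t^{-1}(\xi).$$

The density of $R(t+sZ,\xi)$ is

$$\mathbb E\,\pi_{t+sZ}(v)=\int(\tilde w\star\gamma_s)(u)\,g(v-\rho(t+u))\,du=\int w(u)\,g(v-\rho(t+u))\,du.$$

This is the density of $\rho(t+U)+V+SZ'$, which proves (5).

It remains to bound the Lipschitz constant. Let $G$ be the distribution function of $g$. The function $\Pi_t(v)=\int\tilde w(u-t)G(v-\rho(u))\,du$ is continuously differentiable in $(t,v)$. Since $\int\nabla\tilde w=0$,

$$\nabla_t\Pi_t(v)=-\int\nabla\tilde w(u)\big[G(v-\rho(t+u))-G(v-\rho(t))\big]du.$$

By Lemma A.1, the bracket is at most $\|u\|(1+\|u\|)^6g(v-\rho(t))$ in absolute value. Therefore

$$\|\nabla_t\Pi_t(v)\|\le Dg(v-\rho(t))\le2D\pi_t(v).$$

By the implicit function theorem, $R$ is continuously differentiable and $\|\nabla_tR\|\le2D\le S$. ∎

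### A.2 Proofs of Sect. 3

#### A.2.1 Analysis of Algorithm 1 for a general $s_1$

We assume that $e^{s_1^2}\ge\max(7,2C_0)$, so that Prop. 2.1 applies in every layer. Put $\delta=\sigma/s_1$ and $\Lambda=s_{m+1}^2$. Since $s_{l+1}\ge s_l^2$, we have

$$\prod_{l=2}^{m+1}s_l\le\Lambda,\qquad\sigma\le\delta\sqrt\Lambda,\qquad\sigma_m\le\delta\sqrt\Lambda.\tag{8}$$

**Lemma A.3.** *Suppose that $\delta\le10$, and let $y=x+\epsilon_0$ with $x\in\mathcal B$. Then:*

1. $\|\hat\phi-\phi(x)\|_{L^2}\le C\delta(1+\Lambda/\sqrt M)$.
2. $\|\tilde\phi(y)-\phi(x)\|_{L^p}\le C\delta$ *for* $2\le p\le M/\Lambda^4$.

*Proof.* **Law of the output.** Define $X_0=x$ and

$$X_l=\rho_l(W_lX_{l-1}+\delta_lU_l)+\delta_lV_l,$$

where $U_l$ and $V_l$ consist of $N_l$ independent copies of $U$ and $V$. We claim that

$$Y_l\sim X_l+\sigma_lZ.\tag{9}$$

This holds for $l=0$. The law of $Y_l$ depends only on that of $Y_{l-1}$, so in the induction step we may take $Y_{l-1}=X_{l-1}+\sigma_{l-1}Z$. Condition on $X_{l-1}$. By (4), $Y_l'$ is Gaussian with mean $W_lX_{l-1}$ and covariance $(\delta_ls_l)^2I$. Its groups are therefore independent, and applying (5) to each of them gives (9).

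The layers are nonexpansive, so

$$\|X_l-F_l(x)\|\le\|X_{l-1}-F_{l-1}(x)\|+\delta_l(\|U_l\|+\|V_l\|).$$

Moreover, $\|U_l\|_{L^4}+\|V_l\|_{L^4}\le C\sqrt M$ and $\sum_l\delta_l\le2\delta$. Thus $E=\|X_m-F_m(x)\|/\sqrt M$ satisfies $\|E\|_{L^4}\le C\delta$. As $\|F_m(x)\|\le2\sqrt M$, we obtain

$$\|\Phi(X_m)-\phi(x)\|_{L^2}\le\|5E+E^2\|_{L^2}\le C\delta.\tag{10}$$

**Part 1.** By (9), $\hat\phi$ is distributed as

$$\Phi(X_m)+\sigma_mZ\cdot\Big(\frac a{\sqrt M}+\frac{2AX_m}M\Big)+\frac{\sigma_m^2}M\big(Z\cdot AZ-\operatorname{Tr}A\big).$$

The last two terms are centered. Since $\operatorname{Var}(Z\cdot AZ)\le2\kappa M$, their $L^2$ norms add up to at most $C(\sigma_m+\sigma_m^2)/\sqrt M\le C\delta\Lambda/\sqrt M$. With (10), this proves part 1. It also shows that

$$|\mathbb E\tilde\phi(y)-\phi(x)|\le C\delta.\tag{11}$$

**Part 2.** When the internal randomness is fixed, $Y_m$ is a $\Lambda$-Lipschitz function of $y$, by (8) and Prop. 2.1. In particular, it is square integrable for every fixed input. The function $n(y)=\mathbb E[\|Y_m\|\mid y]/\sqrt M$ is $\Lambda/\sqrt M$-Lipschitz, and (9) gives $\mathbb En(y)\le C\sqrt\Lambda$. The definition of $\Phi$ yields

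$$|\tilde\phi(y)-\tilde\phi(y')|\le\frac\Lambda{\sqrt M}\big(1+n(y)+n(y')\big)\|y-y'\|.$$

We use the Maurey–Pisier inequality (Pisier, 1986). For $f$ locally Lipschitz with $f(Z)$ integrable, and $p\ge1$, it states that

$$\|f(Z)-\mathbb Ef(Z)\|_{L^p}\le C\sqrt p\,\|\nabla f(Z)\|_{L^p},$$

with an absolute constant. Write $y=x+\Sigma^{1/2}Z$, and put $\tau=\sigma\Lambda\sqrt{p/M}$. By (8), $\tau\le\sigma/\Lambda\le\delta/\sqrt\Lambda$.

Applied to $n$, the inequality gives $\|n(y)\|_{L^p}\le C\sqrt\Lambda+C\tau\le C\sqrt\Lambda$. Applied to $\tilde\phi$, it then gives

$$\|\tilde\phi(y)-\mathbb E\tilde\phi(y)\|_{L^p}\le C\tau\sqrt\Lambda\le C\delta.$$

Together with (11), this proves part 2. ∎

#### A.2.2 Proof of Prop. 3.1

For $L_*$ large enough, $s_1$ satisfies the assumption of App. A.2.1, and $\delta=\sqrt{70}\,r_m\le10$. Put $t_l=7s_l^2$. Then $t_1=L_m/10$ and $t_{l+1}=7e^{6s_l^2}\le e^{t_l}$.

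Since $L^{1/10}\le L/10$ for $L\ge13$, induction gives $t_l\le L_{m+1-l}/10$ for $l\le m$. Hence

$$\Lambda\le t_{m+1}\le M^{1/10}.\tag{12}$$

Part 1 of Lemma A.3 concludes the proof. ∎

#### A.2.3 Proof of Prop. 3.2

Let

$$e_*=\sup_{x\in\mathcal B}\big(\mathbb E\|\tilde\phi(x+\epsilon)-\phi(x)\|_*^2\big)^{1/2}.$$

For fixed $y$ and every $x\in\mathcal B$, Minkowski's inequality gives

$$\big|\tilde{\mathcal L}(x)^{1/2}-\|\phi(x)-\tilde\phi(y)\|_*\big|\le e_*.$$

The inequality $\tilde{\mathcal L}(\hat x_0)\le\tilde{\mathcal L}(x_0)$ therefore implies

$$\|\phi(\hat x_0)-\phi(x_0)\|_*\le2\|\tilde\phi(y)-\phi(x_0)\|_*+2e_*.$$

Taking the expectation over $y$, we get

$$\mathbb E\|\phi(\hat x_0)-\phi(x_0)\|_*^2\le16e_*^2.\tag{13}$$

For the Euclidean norm, Jensen's inequality and Prop. 3.1 give $e_*^2\le CKr_m^2$. For the maximum norm, we bound the maximum by the $\ell^p$ norm. Part 2 of Lemma A.3 gives

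$$e_*\le CK^{1/p}\delta\qquad\text{for }2\le p\le M/\Lambda^4.\tag{14}$$

By (12), we may take $p=\sqrt M$, and then $K^{1/p}\le e$. ∎

#### A.2.4 Proof of Prop. 3.3

Constants may depend on $\beta$. In this preprocessing step, $w$ and $U$ denote the one-dimensional versions of the objects of Sect. 2.3.

For $s\ge1$, let $\chi_j(\omega)=\mathbb Ee^{-i\omega s\zeta_j}$. By (6), its first nine derivatives are bounded by $Cs^9$, and $|\chi_j|\ge\beta^{-1}e^{-\beta s^2}$ on $[-1,1]$. Thus $\hat w/\chi_j$ is supported in $[-1,1]$, and its derivatives up to order nine are bounded by $e^{Cs^2}$. Its inverse Fourier transform $\tilde w_j$ is real, has integral one, and satisfies

$$|\tilde w_j(u)|\le e^{Cs^2}(1+|u|)^{-9}.$$

Take $S=e^{\beta's^2}$, with $\beta'$ large enough in terms of $\beta$. By Lemma A.2 with $\rho$ the identity and $t=0$, the function $\tilde w_j\star g$ is a probability density. Draw independent variables $\zeta_j'$ from these densities. Comparing Fourier transforms gives $s\zeta_j+\zeta_j'\sim U+V+SZ$. Hence

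$$y+B\zeta'/s\ \sim\ X_0+(S/s)BZ,\qquad X_0=x_0+B\theta/s,$$

where $\theta$ has independent entries distributed as $U+V$.

These entries are symmetric, so each row $B_i$ satisfies $\mathbb E(B_i\cdot\theta)^4\le3\|B_i\|^4\,\mathbb E\theta_1^4\le C\sigma^4$. It follows that $\|X_0-x_0\|_{L^4}\le C\sqrt M\,\sigma/s$.

Choose $s$ so that $S^2=L_m/70$. For $L_*$ large enough, $s\ge1$ and $s^2\ge L_{m+1}/(4\beta')$. Run Algorithm 1 on $y+B\zeta'/s$, with covariance $(S/s)^2BB^T$, noise level $\sigma S/s$ and $s_1=S$. Then $\delta=\sigma/s\le Cr_{m+1}\le C$, and (12) holds.

The proof of part 1 of Lemma A.3 applies with this random $X_0$, which adds $C\delta$ to $\|E\|_{L^4}$. Replacing the bound $\delta\le10$ by $\delta\le C$ only changes the constants. This proves the analogue of Prop. 3.1. The argument of App. A.2.3 for the Euclidean norm is unchanged. ∎

### A.3 Proofs of Sect. 4

All constants in Apps. A.3.1–A.3.3 are absolute.

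#### A.3.1 Moment matching

**Lemma A.4.** *There are $c_0,C_2>0$ such that, for every integer $k\ge4$, there exist symmetric probability measures $\mu_k^\pm$ on $[-k,k]$ with the same moments up to order $k$, and*

$$\int z^4d\mu_k^\pm\le C_2,\qquad\int|z|\,d\mu_k^+-\int|z|\,d\mu_k^-\ge c_0.$$

*Proof.* Let $Q(\theta)=\sin^2(k\theta/2)/\sin^2(\theta/2)$. This multiple of the Fejér kernel has degree $k-1$, nonnegative Fourier coefficients, mean $k$ and maximum $Q(0)=k^2$. It is at least $(2k/\pi)^2$ for $|\theta|\le\pi/k$. The mean $j_k$ of $Q^3$ thus satisfies

$$(2/\pi)^6k^5\le j_k\le k^5.$$

Put $J=Q^3/j_k$. It has degree $3k-3$, mean one, nonnegative Fourier coefficients $J_i$, and $J(0)\ge k$.

For $0\le j<4k$, set $\theta_j^-=2\pi j/(4k)$ and $\theta_j^+=2\pi(j+\frac12)/(4k)$. Let $\mu_k^\pm$ put the mass $J(\theta_j^\pm)/(4k)$ at the point $k\sin\theta_j^\pm$, for each $j$.

Both grids are symmetric and integrate exactly the trigonometric polynomials of degree less than $4k$. Therefore $\mu_k^\pm$ are symmetric probability measures with equal moments up to order $k$. Since $Q\sin^2\theta\le4$, their fourth moment is at most $16k^5/j_k\le16(\pi/2)^6$.

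Let $f_n$ be the Fourier coefficients of $J|\sin|$, which are absolutely summable. Averaging the Fourier series over the two grids gives

$$\int|z|\,d(\mu_k^+-\mu_k^-)=-2k\sum_{l\text{ odd}}f_{4kl}.$$

The $n$-th Fourier coefficient of $|\sin|$ is zero for odd $n$, and $-2/(\pi(n^2-1))$ for even $n$. Hence $f_{4kl}\le0$ for all $l\ne0$, and

$$-f_{4k}\ge\frac2{\pi(7k)^2}\sum_{i\text{ even}}J_i=\frac{J(0)+J(\pi)}{49\pi k^2}\ge\frac1{49\pi k}.$$

We may take $c_0=2/(49\pi)$. ∎

**Lemma A.5.** *Let $\pi_z(y)$ be entire in $z$, and a probability density in $y$ for real $z$. Suppose that $\int|\pi_z(y)|\,dy\le D$ for all complex $z$ with $|z|=2k$. Then the mixtures $\int\pi_z\,d\mu_k^\pm(z)$ are at total variation distance at most $D2^{-k}$.*

*Proof.* By Cauchy's formula, the $j$-th Taylor coefficient of $\pi_z$ has $L^1$ norm at most $D(2k)^{-j}$. The terms with $j\le k$ cancel between the two mixtures. The distance is thus at most $\frac12\sum_{j>k}D(2k)^{-j}\cdot2k^j=D2^{-k}$. ∎

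#### A.3.2 Amplification by one layer

Put $C_3=\max(1,4\sqrt{C_2}/c_0^2)$. A *code* of size $n$, gap $\Delta>0$ and leak $\eta$ consists of two laws $P^\pm$ on $\mathbb R^n$ and a function $f:\mathbb R^n\to\mathbb R$ with the following properties:

- For some $f_*\in\mathbb R$, we have $\mathbb E_{P^\pm}f=f_*\pm\Delta$ and $\operatorname{Var}_{P^\pm}f\le C_3\Delta^2$.
- The laws of $x+\sigma Z$ under $x\sim P^+$ and $x\sim P^-$ are at total variation distance at most $\eta$.

For an odd prime $p$, let $H$ be the $p\times p$ circulant matrix with entries $H_{ij}=p^{-1/2}\left(\frac{i-j}p\right)$, where the parentheses denote the Legendre symbol. It satisfies (Paley, 1933)

$$|H_{ij}|\le p^{-1/2},\qquad H\mathbf 1=0,\qquad HH^T=I-\mathbf 1\mathbf 1^T/p.\tag{15}$$

**Lemma A.6.** *There are $c_2>0$ and $k_*$ such that the following holds. Let $k\ge k_*$ be an integer, and let $q\in[k,2k]$ and $p\in[k^2,2k^2]$ be primes. Given a code $(P^\pm,f)$ of size $n$, gap $\Delta$ and leak $k^{-4}$, there is a code of size $npq$, gap at least $c_2\Delta$ and leak $e^{-k/2}$. Its signals consist of blocks $x_{ij}\in\mathbb R^n$, for $i\le p$ and $j\le q$, each distributed as a mixture of $P^+$ and $P^-$. Its function is*

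$$f'(x)=\frac1p\|H\bar f\|_1,\qquad\bar f_i=\frac1q\sum_{j=1}^qf(x_{ij}).$$

*Proof.* Let $\alpha\in(0,1/2]$ be a constant to be chosen. Under the hypothesis $\pm$, draw $z\in\mathbb R^p$ with independent entries of law $\mu_k^\pm$, and put $u=H^Tz$. Given $z$, draw the blocks independently:

$$x_{ij}\sim\frac{1+\sin(\alpha u_i)}2P^++\frac{1-\sin(\alpha u_i)}2P^-.$$

**Gap.** Given $z$, the variable $f(x_{ij})$ has mean $f_*+\Delta\sin(\alpha u_i)$ and variance at most $(C_3+1)\Delta^2$. Write $\bar f_i=f_*+\alpha\Delta(u_i+E_i)$. Since $|\sin t-t|\le t^2$ and $\mathbb Eu_i^4\le3C_2$,

$$\mathbb EE_i^2\le3C_2\alpha^2+\frac{C_3+1}{\alpha^2q}.$$

By (15), $H\bar f=\alpha\Delta\,(z-\langle z\rangle\mathbf 1+HE)$. Therefore

$$\Big|\frac{f'}{\alpha\Delta}-\frac{\|z\|_1}p\Big|\le|\langle z\rangle|+\frac{\|E\|}{\sqrt p}.$$

The entries of $z$ are independent and centered, so under each hypothesis,

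$$\Big\|\frac{f'}{\alpha\Delta}-\int|t|\,d\mu_k^\pm(t)\Big\|_{L^2}\le\frac{2C_2^{1/4}}{\sqrt p}+\Big(3C_2\alpha^2+\frac{C_3+1}{\alpha^2q}\Big)^{1/2}.$$

Choose $\alpha$ small and then $k_*$ large, so that the right-hand side is at most $c_0/4$. Put $c_2=\alpha c_0/4$. By Lemma A.4, the new gap satisfies $\Delta'\ge c_2\Delta$. The new variances are at most $(c_2\Delta)^2\le C_3\Delta'^2$.

**Leak.** Let $\pi^\pm$ be the densities of a noisy block under $P^\pm$. Put $\bar\pi=(\pi^++\pi^-)/2$ and $d=(\pi^+-\pi^-)/2$, so that $\int|d|\le k^{-4}$. Given $z$, the noisy signal has density

$$\prod_{i,j}\big[\bar\pi(y_{ij})+\sin(\alpha u_i)\,d(y_{ij})\big].$$

This expression is entire in each entry of $z$. Fix all entries but one at real values, and let the remaining entry be complex with modulus $2k$. By (15), $|\operatorname{Im}(\alpha u_i)|\le2\alpha k/\sqrt p\le1$, so $|\sin(\alpha u_i)|\le2$. For $k\ge12$, the $L^1$ norm of the product is at most

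$$(1+2k^{-4})^{pq}\le e^{8/k}\le2.$$

By Lemma A.5, changing the law of this entry from $\mu_k^-$ to $\mu_k^+$ changes the law of the noisy signal by at most $2^{1-k}$ in total variation. The bound persists after averaging over the other entries. Changing the $p$ entries one at a time gives a total distance of at most $4k^22^{-k}$, which is at most $e^{-k/2}$ for $k_*$ large enough. ∎

#### A.3.3 Proof of Prop. 4.1

**Parameters.** Set $k_{m+1}=M$, and $k_l=\lceil8\log k_{l+1}\rceil$ for $l=m,\dots,1$. For $L_*$ large enough, downward induction gives, for $1\le l\le m$,

$$k_*\le L_{m+1-l}\le k_l\le9L_{m+1-l},\qquad k_{l+1}\ge k_l^{10},\qquad e^{-k_l/2}\le k_{l+1}^{-4}.\tag{16}$$

**First layer.** Fix $c_1\in(0,1/4]$ with $c_1^2\sqrt{C_2}\le1/10$, and put $\lambda=c_1\sigma/\sqrt{k_1}$. Let $P_1^\pm$ be the law of $\lambda z$ for $z\sim\mu_{k_1}^\pm$, and let $f_1(x)=|x|$. By Lemma A.4, the gap satisfies $\Delta_1\ge c_0\lambda/2$, and the variances are at most $\sqrt{C_2}\lambda^2\le C_3\Delta_1^2$.

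For $|z|=2k_1$, we have

$$\int|\gamma_\sigma(y-\lambda z)|\,dy=\exp\Big(\frac{\lambda^2(\operatorname{Im}z)^2}{2\sigma^2}\Big)\le e^{k_1/8}.$$

By Lemma A.5, this is a code of size $n_1=1$ and leak $e^{k_1/8}2^{-k_1}\le e^{-k_1/2}$.

**Further layers.** For $l=2,\dots,m$, Bertrand's postulate provides primes $q_l\in[k_l,2k_l]$ and $p_l\in[k_l^2,2k_l^2]$. By (16), we can apply Lemma A.6 successively with $k=k_l$. We obtain codes $(P_l^\pm,f_l)$ of sizes $n_l=n_{l-1}p_lq_l\le k_l^4$. The last one has size $n_m\le M^{2/5}$, leak $M^{-4}$, and gap

$$\Delta\ge c_2^{m-1}c_0\lambda/2\ge c_2^{m-1}c_0c_1r_m/6.\tag{17}$$

**Realization as a scattering coefficient.** Choose a prime $T\in[M/(2n_m),M/n_m]$, and put $M'=Tn_m$. Let $\mathbb G_1$ be the trivial group, and define

$$\mathbb G_l=\mathbb G_{l-1}\times\mathbb Z_{q_l}\times\mathbb Z_{p_l},\qquad\mathbb G=\mathbb G_m\times\mathbb Z_T.$$

By (16), $q_2<p_2<q_3<\dots<p_m<T$. Hence $\mathbb G$ is cyclic of order $M'$.

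Let $\psi_1$ be the Dirac mass at zero. For $l\ge2$, let $\psi_l$ be supported on the subgroup $\mathbb G_l$, with

$$\psi_l(v,j,i)=\frac1{n_{l-1}q_l\sqrt{p_l}}\left(\frac i{p_l}\right),\qquad(v,j,i)\in\mathbb G_{l-1}\times\mathbb Z_{q_l}\times\mathbb Z_{p_l}.$$

On each coset of $\mathbb G_l$, convolution with $\psi_l$ averages over $(v,j)$ and applies $H$ in the variable $i$. Its operator norm $\|\hat\psi_l\|_\infty$ is thus at most one.

By induction, the mean of $|\cdots|x\star\psi_1|\cdots\star\psi_l|$ over a coset of $\mathbb G_l$ equals $f_l$ evaluated on the restriction of $x$ to that coset. Writing $x^{(1)},\dots,x^{(T)}$ for the restrictions to the cosets of $\mathbb G_m$, the descriptor of the proposition is

$$\phi(x)=\frac1{2T}\sum_{t=1}^Tf_m(x^{(t)}).$$

It belongs to $\mathcal D_m$, with $A=0$ and $a=\frac{\sqrt M}{2M'}\mathbf 1$.

**Testing.** Under the hypothesis $\pm$, draw the $T$ blocks of $x_0$ independently from $P_m^\pm$, and set the other entries to zero. The two laws of $y$ are at total variation distance at most $TM^{-4}\le0.1$.

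Each of the first $M'$ entries of $x_0$ is distributed as a mixture of $P_1^\pm$. Since $\sigma^2\le L_m\le k_1$, we have $\mathbb E\|x_0\|^2\le\sqrt{C_2}\lambda^2M\le M/10$. Hence $x_0\in\mathcal B$ with probability at least $0.9$.

Let $f_*$ be the center of the last code. By Chebyshev's inequality,

$$\pm\big(\phi(x_0)-f_*/2\big)\ge\Delta/4$$

with probability at least $1-4C_3/T\ge0.9$.

Given any estimator, consider the test that compares $\hat\phi$ with $f_*/2$. Its two error probabilities add up to at least $0.9$, so one of them is at least $0.45$. Under that hypothesis, with probability at least $0.25$, we have both $x_0\in\mathcal B$ and $|\hat\phi-\phi(x_0)|\ge\Delta/4$. Consequently,

$$\sup_{x_0\in\mathcal B}\mathbb E|\hat\phi-\phi(x_0)|\ge\Delta/16.$$

By (17), the proposition holds with $c=\min(c_2,c_0c_1/96)$. ∎

#### A.3.4 Proofs of Theorem 4.2 and Prop. 4.3

*Proof of Theorem 4.2.* For $\sigma^2\le L_m$, combine Props. 3.1 and 4.1. For $\sigma^2>L_m$, the estimator $0$ has error at most $6$. Moreover, $\mathcal R_m$ is nondecreasing in $\sigma$, because an estimator can add noise to its input. The lower bound $c^m$ obtained at $\sigma^2=L_m$ therefore persists. ∎

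*Proof of Prop. 4.3.* Part 1 follows from Theorem 4.2.

For part 2, suppose that $\log K=o(M)$, and fix a large $s_1$. Then $\Lambda$ does not depend on $M$, so $p=\max(2,\log K)$ is admissible in (14) for large $M$. By (13), the expected maximal error is eventually at most $C\sigma/s_1$. Letting $s_1$ tend to infinity slowly enough proves sufficiency.

Conversely, suppose that $\log K\ge\varepsilon M$ along a subsequence, with $0<\varepsilon\le1$. Put $n=\lfloor\varepsilon M\rfloor$ and consider the $2^n\le K$ descriptors $\frac1M\sum_{i\le n}\pm x[i]$. Their maximal error is

$$\frac1M\sum_{i\le n}|\hat x_0[i]-x_0[i]|.$$

If $x_0$ is uniform on $\{-1,1\}^M$, any estimator gets each sign wrong with probability at least $\mathbb P(\sigma Z>1)$. The expected error is then at least $\frac nM\mathbb P(\sigma Z>1)$, which does not tend to zero.

For part 3, dividing layer $l$ by $\Gamma^l$ shows that each descriptor considered is $\Gamma^m$ times an element of $\mathcal D_m$. If $m\le(1-\varepsilon)\log^*M$, then $L_m$ is at least a tower of $\lfloor\varepsilon\log^*M\rfloor-1$ exponentials. This tower grows faster than $\Gamma^{2\log^*M}$, so the upper bound $C\Gamma^mr_m$ tends to zero.

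Finally, suppose that $m\ge\log^*M$. Put $L=\max(L_*,\sigma^2)$, and let $m'$ be the largest integer with $L_{m'}\ge L$. Then $m'\le m$ and $L_{m'}<e^L$. Take the network of Prop. 4.1 at depth $m'$, multiply each filter by $1/c\le\Gamma$, and append $m-m'$ identity layers. By homogeneity, the minimax error of this descriptor is at least $r_{m'}\ge\sigma e^{-L/2}$. ∎
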